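# THE SMALLEST DETECTABLE RATIO OF NOISE TO SIGNAL FOR HYPERBOLIC ATTRACTORS IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to the exponent, how long a chaotic series with dynamic noise of size $\sigma$ can pass for a deterministic one. The unknown map has Hölder smoothness $\beta>1$ and a mixing hyperbolic attractor in the plane or the two-torus. The noise is i.i.d. and symmetric with all moments finite, the initial state has a bounded density, and there is no measurement error. The critical sample size is $\sigma^{-D_2/q+o(1)}$, where $q$ solves $(q-1)D_q=\beta D_2$ and the $D_q$ are the Rényi dimensions of the attractor. Above this size, a test that never rejects a deterministic orbit detects the noise. For bounded noise of known shape, the noise-to-signal ratio is then estimated with vanishing relative error. Below this size, no test is consistent throughout any neighbourhood of the map. The same formula is proved for the fully chaotic logistic map when $\beta>2$.

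*Key words and phrases:* Correlation dimension, multifractal spectrum, noise to signal ratio, operational determinism, SRB measure.

## 1. Introduction

A short record from a weakly perturbed chaotic system can be explained equally well by noise or by fine detail in an unknown deterministic law. We ask how long the record must be before the two explanations can be separated.

Suppose that $X_0,\ldots,X_n$ are observed from
$$X_{t+1}=m(X_t)+\sigma\epsilon_t, \tag{1.1}$$
where the map $m$ has an attractor with natural invariant measure $\mu$. The small-noise form of the noise-to-signal ratio of Yao and Tong (2000) is
$$\zeta^2=\frac{\sigma^2E|\epsilon_0|^2}{\mathrm{Var}_\mu\{m(X)\}}, \tag{1.2}$$
with the variance summed over coordinates. Those authors established root-$n$ asymptotic normality for three estimates of the ratio. They assumed a fixed positive noise level, absolute regularity and a marginal density. Their motivation, however, was *operational determinism* (Yao and Tong (1998)), which concerns the limit $\sigma\to0$. There all three assumptions typically fail, and their one deterministic example could be studied only by simulation.

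We treat this limit for maps of smoothness $\beta>1$ with a mixing hyperbolic attractor in two dimensions. Under the conditions of Section 3, the sample size needed to detect the noise is $\sigma^{-\gamma+o(1)}$, where
$$\gamma=\frac{D_2}{q_\beta},\qquad (q_\beta-1)D_{q_\beta}=\beta D_2, \tag{1.3}$$
and $D_q$ is the Rényi dimension of $\mu$ of order $q$. Thus no single dimension of the attractor gives the answer. The smoothness of the map selects a point of the multifractal spectrum.

The formula can be understood as follows. Divide the attractor into cells of mass $1/n$. In a cell of diameter $h$, the data fix the derivative of $m$ to within $h^{\beta-1}$. Two states at distance $r$ therefore expose the noise if $rh^{\beta-1}\ll\sigma$. The cell contains such a pair with probability about $(\sigma/h^\beta)^{D_2}$, and these probabilities add up to about $\sigma^{D_2}n^{q_\beta}$. The main work is to prove that nothing else in the data exposes the noise sooner.

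Close returns are a familiar tool for assessing determinism and noise; see Kaplan (1994) and Evans and Jones (2002). Cencini et al. (2000) discussed the difficulty of the distinction. Eckmann and Ruelle (1992) argued that $n$ observations resolve distances only down to $n^{-2/D_2}$, and Barros, Liao and Rousseau (2019) proved a law of this type for the distance between orbits. These works give no lower bound valid for all tests of determinism.

The closest statistical results concern variance estimation from independent observations, with a bounded design density and noise of constant order. They are due to Shen et al. (2020), Dobriban et al. (2026) and Aronow and Lopatto (2026). We borrow from the last two papers the idea of correcting a close pair by a polynomial fitted on a coarser scale. Products of two-point and three-point cardinal polynomials, which enter our lower bound, also occur in Aronow and Lopatto (2026). In our problem the noise vanishes, the design is generally singular, and the design is generated by the function being estimated.

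Section 2 defines the exponent and the estimates. Section 3 states the upper and lower bounds. Section 4 gives two examples, including the logistic map of Yao and Tong (2000). The Appendix contains the proofs.

## 2. Estimation of Small Noise-to-signal Ratios

### 2.1. Rényi dimensions

The state space $M$ is $R^2$ or the torus $R^2/Z^2$. On the torus, variances refer to coordinates in $[0,1)^2$. We write $B(x,r)$ for a ball. For $q>1$, put
$$\tau(q)=\lim_{r\to0}\frac{\log\int\mu\{B(x,r)\}^{q-1}\mu(dx)}{\log r},\qquad D_q=\frac{\tau(q)}{q-1}. \tag{2.1}$$
Then $D_2$ is the correlation dimension. For the attractors considered below, the limit exists and $\tau(q)=\beta\tau(2)$ has a unique root $q_\beta$ (Lemma 3). Hence (1.3) defines $\gamma=\gamma(m)$.

### 2.2. Estimates for $\sigma$ and $\zeta^2$

Let $\mathcal F(\beta,L)$ consist of the maps $f:M\to M$ with $\|Df\|_{C^{\beta-1}}\le L$. For an integer $k$, $C^k$ is understood as $C^{k-1,1}$. Define
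$$\hat\sigma=\inf_{f\in\mathcal F(\beta,L)}\ \max_{0\le t<n}|X_{t+1}-f(X_t)|,\qquad \hat\zeta^2=\frac{\hat\sigma^2E|\epsilon_0|^2}{S_n^2},$$
where $S_n^2$ is the sample variance of the $X_t$. We reject determinism when $\hat\sigma>0$.

If $m\in\mathcal F(\beta,L)$, then
$$\hat\sigma\le\sigma\max_t|\epsilon_t|. \tag{2.2}$$
In particular, the test never rejects when $\sigma=0$. It requires no bandwidth and no knowledge of $\mu$ or of the noise law.

## 3. Asymptotic Properties

The following conditions are used.

(C1) $m\in\mathcal F(\beta,L)$ with $\beta>1$.

(C2) There is a bounded open set $U$ such that $m$ is a diffeomorphism of a neighbourhood of $\bar U$ onto its image, and $m(\bar U)\subset U$. The attractor $\Lambda=\bigcap_{k\ge0}m^k(U)$ is hyperbolic, with one-dimensional stable and unstable directions $E^s$ and $E^u$. The map is topologically mixing on $\Lambda$.

(C3) The $\epsilon_t$ are i.i.d., symmetric and not identically zero, with all moments finite. They take values in a linear subspace $V$ of dimension one or two.

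(C4) $X_0$ is independent of the noise and has a bounded density with compact support in $U$.

Under (C2), $\mu$ is the Sinai–Ruelle–Bowen (SRB) measure. The condition covers Plykin attractors in the plane and all Anosov diffeomorphisms of the torus. A one-dimensional $V$ accommodates scalar autoregressions of order two. Let $P_{m,\sigma}$ be the law of $(X_0,\ldots,X_n)$. All limits are taken as $\sigma\to0$.

**Theorem 1.** *Assume* (C1)–(C4), *and let $n\ge\sigma^{-\gamma'}$ for some $\gamma'>\gamma(m)$.*

(i) *$P_{m,\sigma}(\hat\sigma>0)\to1$.*

(ii) *If the noise is bounded, and scaled so that $\operatorname{ess\,sup}|\epsilon_0|=1$, then $\hat\sigma/\sigma\to1$ and $\hat\zeta^2/\zeta^2\to1$ in probability.*

For $\delta>0$, let $\mathcal U_\delta(m_0)$ consist of the maps $m_0+f$ with $f$ taking values in $V$ and $\|f\|_{C^\beta}\le\delta$.

**Theorem 2.** *Assume* (C1)–(C4) *for $m_0$, and let $n\le\sigma^{-\gamma'}$ for some $0<\gamma'<\gamma(m_0)$. For all $\delta,\varepsilon>0$ there is a probability measure $\Pi$ on $\mathcal U_\delta(m_0)$, not depending on $\sigma$, such that*
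$$\limsup_{\sigma\to0}\Big\|\int P_{m,\sigma}\,\Pi(dm)-\int P_{m,0}\,\Pi(dm)\Big\|_{TV}\le\varepsilon .$$

**Remark 1.** The two theorems match in a pointwise sense. The exponent $\gamma(m)$ is continuous in $m$. So for $\gamma'>\gamma(m_0)$ and $L$ large enough, our test is consistent at every map near $m_0$. For $\gamma'<\gamma(m_0)$, no test has both error probabilities tending to zero at every fixed $m\in\mathcal U_\delta(m_0)$, even when the noise law is known. This follows by dominated convergence, because $\Pi$ is fixed. Comparing the levels $\sigma$ and $\sigma/2$ likewise rules out estimating $\sigma$ with vanishing relative error.

**Remark 2.** The function $\tau$ is concave with $\tau(1)=0$, and $\tau(q)/q$ is nondecreasing. Therefore
$$\frac{D_2}{2\beta}\le\gamma\le\frac{D_2}{\beta+1}.$$
The upper bound is attained when all the $D_q$ coincide, and is strict when $\tau$ is strictly concave. For a given correlation dimension, multifractality thus makes noise easier to detect. As $\beta\downarrow1$ we recover the Eckmann–Ruelle exponent $D_2/2$.

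**Remark 3.** We do not identify the factor $\sigma^{o(1)}$. We make no claim for higher dimensions, for Hénon-type attractors, or for data with measurement error.

## 4. Examples

**Example 1.** Consider the angular autoregression
$$Z_{t+1}=3Z_t-Z_{t-1}+b\sin(2\pi Z_{t-1})+\sigma e_t \pmod 1,$$
with $X_t=(Z_t,Z_{t-1})$ and $V=R\times\{0\}$. For small $|b|$ the map is Anosov, so (C2) holds. Every member of $\mathcal U_\delta$ is again a scalar autoregression of order two.

When $b=0$, $\mu$ is Lebesgue measure and $\gamma=2/(\beta+1)$. When $b\ne0$, the Jacobian at the fixed point $0$ differs from one, so by Lemma 2 the local dimension of $\mu$ there differs from two. Then $\mu$ is not the measure of maximal dimension, and $\tau$ is strictly concave (Pesin and Weiss (1997)). Hence $\gamma<D_2/(\beta+1)$.

**Example 2.** After rescaling, the deterministic example of Yao and Tong (2000) is $m_0(x)=4x(1-x)$ on $[0,1]$. This map has a critical point and is not covered by (C2). Its natural measure is the arcsine law, for which $\tau(q)=q/2$ when $q\ge2$. Thus $D_2=1$, $q_\beta=2\beta$, and (1.3) gives $\gamma=1/(2\beta)$.

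**Theorem 3.** *Let $M=V=R$ and $\beta>2$. Let $m_0\in\mathcal F(\beta,L)$ equal $4x(1-x)$ on $[0,1]$. Assume* (C3), *and let $X_0$ be independent of the noise with a bounded density on $[0,1]$. Then the assertions about $\hat\sigma$ in Theorem 1, and Theorem 2, hold at $m_0$ with $\gamma=1/(2\beta)$.*

For $\beta=3$ the smallest detectable noise is therefore $n^{-6+o(1)}$. Treating the arcsine law as a measure of the single dimension one would suggest $n^{-4}$.

## Appendix

Constants $c,C>0$ and $\theta\in(0,1)$ may depend on the map, and $\asymp$ denotes equality up to such constants. Radii are always small. We put $\alpha=\min(1,\beta-1)$ and $D=D_2$.

The first lemma reduces the lower bound to an interpolation problem along noise-free orbits. It assumes nothing about the dynamics.

**Lemma 1.** *Let $G$ be a continuous centred Gaussian field with values in $V$, independent of $X_0$ and of the noise. Suppose its orthonormal coordinates are i.i.d., with reproducing kernel norm $\|\cdot\|_*$. Let $Q_\sigma$ be the law of the data when $m=m_0+G$, and put*
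$$A_t=\sum_{i\le t}\inf\{\|f\|_*^2:\ f(X_i)=1,\ f(X_j)=0\text{ for }j\le t,\ j\ne i\}.$$
*Then, for every $A>0$,*
$$\|Q_\sigma-Q_0\|_{TV}\le Q_0(A_{n-1}>A)+\sigma(A\,E|\epsilon_0|^2)^{1/2}.$$

**Proof.** Let $K_t$ be the matrix of the covariance kernel at $X_0,\ldots,X_t$. Then $A_t=\operatorname{tr}K_t^{-1}$, with value $\infty$ if $K_t$ is singular. Also $A_t$ is nondecreasing in $t$.

Fix $w_t=\sigma\epsilon_t$ and put $R_t=G(X_t)+w_t$. The variables $X_0,R_0,\ldots,R_{t-1}$ determine $X_0,\ldots,X_t$. Given them, $R_t$ is Gaussian, with the usual conditional mean and a variance that does not depend on $w$. The conditional Kullback–Leibler divergences from $w=0$ to $w$, summed up to time $t$, equal
$$\tfrac12\sum_{i,j\le t}(K_t^{-1})_{ij}\langle w_i,w_j\rangle .$$

Stop just before observing the first $R_t$ for which $A_t>A$. The divergence between the stopped laws is the expectation of this quadratic form under $w=0$. Its average over the noise is at most $\sigma^2AE|\epsilon_0|^2/2$. Apply Pinsker's and Jensen's inequalities, and add the probability of stopping under $Q_0$. ∎

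We next recall some hyperbolic theory. For $x\in\Lambda$, write $x_j=m^j(x)$. Let $J_k(x)$ and $s_k(x)$ be the factors by which $Dm^k(x_{-k})$ stretches $E^u$ and $E^s$. Let $k(x,r)$ be the least $k$ with $s_k(x)\le r$, so that $k(x,r)\asymp\log(1/r)$. The following facts are classical; see Bowen (1975), Katok and Hasselblatt (1995, Chapters 6, 18 and 20) and Young (2002).

(F1) $\Lambda$ contains its unstable manifolds, and its local stable manifolds fill a neighbourhood of it. Iterates of local unstable manifolds become dense in $\Lambda$, uniformly. The measure $\mu$ is ergodic and describes the time averages of Lebesgue-almost every orbit in $U$. Its conditional densities on local unstable manifolds are bounded above and below.

(F2) The pressure of $-\log J_1$ is zero, and $\sum_{z:\,m^lz=z}1/J_l(z)\le C$ for all $l$. If a Hölder function $\psi$ has zero pressure, then for each small $\varepsilon$ its equilibrium measure gives mass $\asymp\exp\sum_{j<k}\psi(x_{-j})$ to the set $\{y:|y_{-j}-x_{-j}|\le\varepsilon,\ 0\le j\le k\}$.

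(F3) If $y$ is near $\Lambda$ and $|m^ly-y|$ is small, there is $z=m^lz\in\Lambda$ with $|m^jy-m^jz|\le C|m^ly-y|$ for $0\le j\le l$.

(F4) Maps that are $C^1$-close to $m$ satisfy (C2). Their attractors are conjugate to $\Lambda$ by homeomorphisms close to the identity, and the corresponding invariant directions are close.

We condition on the noise, so that the maps are $m+w_t$ with $|w_t|\le\bar\sigma$ for some small $\bar\sigma$. Near $\Lambda$ these maps preserve a common narrow unstable cone field.

We use standard pairs (see Dolgopyat (2004)). Such a pair is a curve tangent to the cones, with length comparable to a small fixed constant, together with a probability density on it. The tangent and the log-density are $\alpha$-Hölder with fixed constants. The image of a standard pair can be cut into standard pairs, and small translations do not affect this property.

After a bounded number of steps, $X_t$ is near $\Lambda$ and has a bounded density. These steps are bi-Lipschitz and change only constants below, so we suppose that $X_0$ is already near $\Lambda$. Its law is then dominated by a multiple of a mixture of standard pairs. Since we only need to show that certain probabilities tend to zero, we may take the law to be such a mixture.

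Cut the curves at every step. Let $W_t$ be the curve containing $X_t$, and let $\mathcal G_t$ be generated by $W_0,\ldots,W_t$. Given $\mathcal G_t$, the state $X_t$ has density $\asymp1$ on $W_t$. Further, $X_t$ is within $C\theta^g$ of a $\mathcal G_{t+g}$-measurable point $\tilde X_t$, and within $C(\theta^t+\bar\sigma)$ of $\Lambda$.

**Lemma 2.** *Uniformly in $\{w_t\}$, $t$, $x\in\Lambda$, $r\ge C\bar\sigma$ and $g\ge C\log(1/r)$,*
$$P\{X_{t+g}\in B(x,r)\mid\mathcal G_t\}\asymp r/J_{k(x,r)}(x)\asymp\mu\{B(x,r)\}. \tag{A.1}$$
*Moreover, $E^u$ is $\alpha$-Hölder on $\Lambda$.*

**Proof.** Put $k=k(x,r)$. We use adapted norms in which $E^s\perp E^u$; this changes $J_k$ and $s_k$ by bounded factors. We begin with three estimates for a perturbed orbit $y_{-k},\ldots,y_0$.

(a) Suppose it stays within a small fixed distance of $x_{-k},\ldots,x_0$. Hyperbolicity gives $|y_{-j}-x_{-j}|\le C(\theta^j+\theta^{k-j}+\bar\sigma)$. Since $k\bar\sigma^\alpha\le C$, the differences $\|Dm(y_{-j})-Dm(x_{-j})\|$ have a bounded sum. Hence vectors in the cone are stretched by $\asymp J_k(x)$.

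(b) The distances $e_j=|y_{-j}-x_{-j}|$ satisfy
$$e_{j+1}\le s_1(x_{-j})^{-1}\{1+C(e_j+\bar\sigma)^\alpha\}(e_j+C\bar\sigma).$$
If $e_0+\bar\sigma\le cr$, induction gives $e_j\le Ccr/s_j(x)$ for $j\le k$. For small $c$, (a) then applies.

(c) Let a curve tangent to the cones cross a small fixed box around $x_{-k}$. Its successive images, trimmed to the corresponding boxes, cross the lines $x_{-j}+E^s$ at distances $d_j$ from $x_{-j}$, where
$$d_{j-1}\le s_1(x_{-j+1})d_j+C(d_j^{1+\alpha}+\bar\sigma).$$
Therefore $d_0\le C(s_k+\bar\sigma)\le Cr$.

Now take two points of $W_{t+g-k}$ that land in $B(x,cr)$. By (b), their orbits stay near that of $x$. Short arcs tangent to the cones are comparable to their chords, so by induction the arc between the two points also stays near. By (a), its initial length is at most $Cr/J_k$. This gives the upper bound for the radius $cr$.

By (F1), there is a fixed $k_0$ such that the $k_0$-step image of any standard curve crosses the box around $x_{-k}$. Apply this to $W_{t+g-k-k_0}$. By (c) and (a), a piece of length at least $cr/J_k$ lands in $B(x,Cr)$. This gives the lower bound for the radius $Cr$.

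Multiplying $r$ by a constant changes $k$ by a bounded amount, so the first relation in (A.1) follows. Taking $\bar\sigma=0$ and averaging over time gives the second.

Finally, let $x,y\in\Lambda$ and $|x-y|=cr$. The last $j$ steps contract angles within the cone by $\asymp s_j/J_j$. By (b), the angle between $E^u(x)$ and $E^u(y)$ is at most
$$C\Big\{s_k/J_k+\sum_{j\le k}(s_j/J_j)(r/s_j)^\alpha\Big\}\le Cr^\alpha .\qquad∎$$

By (A.1), $\mu$ is doubling, and $r^C\le\mu\{B(x,r)\}\le Cr$ for $x\in\Lambda$. For small $u>0$, define
$$h(x)=\inf\{r:\mu\{B(x,r)\}\ge u\},\qquad x\in M,$$
truncated above at its maximum over $\Lambda$. This function is 1-Lipschitz, and $cu\le h\le u^c$. By the Vitali lemma there is a finite set $Z\subset\Lambda$ such that the balls $B(z,h(z)/20)$, $z\in Z$, are disjoint and the balls $B(z,h(z)/4)$ cover $\Lambda$. Each of these balls has mass $\asymp u$.

The next lemma is a form of the multifractal formalism (Simpelaere (1994), Pesin and Weiss (1997)). Relation (A.3) is the fixed-mass formula of Badii and Politi (1985).

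**Lemma 3.** *The limit* (2.1) *exists and is continuous, strictly increasing and unbounded in $q$. We have $1<D\le2$, and $\gamma(m)$ is continuous in $m$.*

*Let $z\in\Lambda$ and $r\le R$. Let $b$ range over the balls of radius $r$ centred on a maximal $2r$-separated subset of $\Lambda\cap B(z,R)$. Then*
$$\sum_b\mu(b)^2\asymp\mu\{B(z,R)\}^2(r/R)^D,\qquad \frac{\mu\{B(z,r)\}}{\mu\{B(z,R)\}}\le C(r/R)^{(1+D)/2}. \tag{A.2}$$
*Further,*
$$\sum_{z\in Z}h(z)^{-\beta D}\asymp u^{-q_\beta},\qquad \sup_{x\in M}h(x)^{-\beta D}\le Cu^{-q_\beta}. \tag{A.3}$$

**Proof.** Let $t(q)$ be the value of $t$ at which $-q\log J_1-t\log s_1$ has zero pressure. This pressure decreases in $q$ and increases in $t$, at rates bounded away from zero. So $t(q)$ is continuous and strictly increasing, with $t(1)=0$. By (F4), it is also continuous in $m$.

Draw $y$ from the corresponding equilibrium measure, and then draw a uniform point on the local unstable manifold of $y$. Call the resulting law $\mu_q$. By (b), if this manifold meets $B(x,cr)$, then $y$ follows $x$ for $k=k(x,r)$ backward steps. By (c), if $y$ follows $x$ closely enough for $k$ backward steps, then the manifold passes within $Cr$ of $x$. Hence (F2) and (A.1) give
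$$\mu_q\{B(x,r)\}\asymp rJ_k^{-q}s_k^{-t(q)}\asymp\mu\{B(x,r)\}^q\,r^{-\{q-1+t(q)\}}. \tag{A.4}$$
Summing over an $r$-net shows that $\tau(q)=q-1+t(q)$. This proves the first assertions, since $D\le2$ for every measure in two dimensions.

Summing (A.4) with $q=2$ over $b$ gives the first part of (A.2). Since $\mu_2$ is a mixture of uniform laws on arcs,
$$\mu_2\{B(z,r)\}\le C(r/R)\,\mu_2\{B(z,2R)\}.$$
With (A.4), this gives the second part.

Summing (A.4) with $q=q_\beta$ over $Z$ gives the first part of (A.3). For the second, each value $h(x)$ admits a ball of radius $2h(x)$, centred on $\Lambda$, with mass at least $u$. Apply (A.4) to this ball. ∎

The next lemma is a Markov inequality of the kind studied by Jonsson and Wallin (1984).

**Lemma 4.** *There is $c_0>0$ with the following property. Let $z\in\Lambda$, and let $S\subset B(z,2R)$ come within $c_0R$ of every point of $\Lambda\cap B(z,R)$. If $\|Df\|_{C^{\beta-1}}\le2L$, then*
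$$\sup_{B(z,2R)}|Df|\le C\big(R^{\beta-1}+R^{-1}\sup_S|f|\big).$$

**Proof.** By Taylor's theorem and rescaling, it suffices to bound the coefficients of a polynomial of degree less than $\beta$ by a multiple of its supremum on $S$.

Suppose this fails for every $c_0$. By compactness, there is a nonzero polynomial such that, for every $t>0$, one of the rescaled sets $\Lambda\cap B(z,R)$ lies within $t$ of its zero set. That neighbourhood contains only $O(1/t)$ points that are $2t$-separated. Doubling, the Cauchy–Schwarz inequality and (A.2) then give $1\le Ct^{D-1}$. This is false for small $t$. ∎

**Proof of Theorem 1.** Let $0<a<a'<\operatorname{ess\,sup}|\epsilon_0|$. We show that $P(\hat\sigma\ge a\sigma)\to1$. With (2.2), this proves both assertions about $\hat\sigma$. Since $\hat\sigma$ is nondecreasing in $n$, we may take $n=\lceil\sigma^{-\gamma'}\rceil$.

Let $\eta>0$ be small, and put $u=\sigma^\gamma$, $\bar\sigma=\sigma^{1-\eta/2}$ and $g=\lceil\log^2n\rceil$. Choose a unit vector $e$ with $P(\langle e,\epsilon_0\rangle>a')>0$. Among the positive multiples of $2g$ below $n$, call $t$ *positive* if $\langle e,\epsilon_t\rangle>a'$, and *negative* if $\langle e,\epsilon_t\rangle<-a'$. With probability tending to one, there are at least $cn/g$ times of each kind, and $\sigma|\epsilon_t|\le\bar\sigma$ for all $t<n$. Condition on such a noise sequence.

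For $z\in Z$, put $r_z=\sigma^{1+\eta}h(z)^{1-\beta}$. Since $u^{q_\beta}=\sigma^D$, (A.3) gives $h(z)^\beta\ge c\sigma$. Also $h(z)\le u^c$. So, for small $\eta$,
$$\sigma^{1-\eta}\le r_z\le C\sigma^\eta h(z). \tag{A.5}$$
Pack each set $\Lambda\cap B(z,h(z)/40)$ with balls $b$ of radius $r_z$ as in Lemma 3. All these balls are disjoint, and
$$\sum_b\mu(b)^2\asymp u^2\sum_{z\in Z}\{r_z/h(z)\}^D\asymp u^2\sigma^{\eta D}.$$

By Lemma 2, $P(\tilde X_t\in b\mid\mathcal G_{t-g})\ge p_b:=c\mu(b)$, and we may assume $p_b\le u$. Using extra randomization, we can therefore attach i.i.d. labels to the multiples of $2g$. A label equals $b$ with probability $p_b$ and is otherwise blank, and label $b$ at time $t$ implies $\tilde X_t\in b$.

Take $N=\lfloor1/u\rfloor$ positive and $N$ negative times. Let $\mathcal N$ count the pairs of opposite kinds with the same nonblank label. Then $E\mathcal N\asymp\sigma^{\eta D}$. Since $Np_b\le1$, we have $E\mathcal N^2\le3E\mathcal N+(E\mathcal N)^2$. Hence $P(\mathcal N>0)\ge c\sigma^{\eta D}$.

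There are at least $c\sigma^{\gamma-\gamma'}/g$ independent trials of this kind. For small $\eta$, one of them succeeds with probability tending to one. We then have a positive time $i$, a negative time $j$ and $z\in Z$ such that
$$X_i,X_j\in B(z,h(z)),\qquad |X_i-X_j|\le3r_z .$$

Every ball of radius $c_0h(z)/2$ centred on $\Lambda\cap B(z,h(z))$ has mass at least $cu$. By Lemma 2, the sample misses it with probability at most $\exp(-cnu/g)$. A union bound over nets shows that, with probability tending to one, Lemma 4 applies to the sample with $R=h(z)$ for every $z\in Z$.

Suppose that $\hat\sigma<a\sigma$ on these events. Then some $f\in\mathcal F(\beta,L)$ has all its residuals below $a\sigma$. The difference $F=f-m$, lifted locally in the case of the torus, satisfies $|F(X_t)-\sigma\epsilon_t|\le a\sigma$. Lemma 4 and (A.5) give
$$2(a'-a)\sigma\le|F(X_i)-F(X_j)|\le Cr_z\{h(z)^{\beta-1}+\bar\sigma/h(z)\}\le C\sigma^{1+\eta/2},$$
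which is a contradiction.

It remains to treat $S_n^2$ for bounded noise and general $n$. Any limit in distribution of the empirical measure is a random $m$-invariant measure. By Lemma 2 its mean is at most $C\mu$. Since $\mu$ is ergodic, the limit equals $\mu$ almost surely. Lines are $\mu$-null because $D>1$. Hence $S_n^2\to\mathrm{Var}_\mu(X)=\mathrm{Var}_\mu\{m(X)\}$ in probability. ∎

For the lower bound we need functions that equal one at a given observation and vanish at its neighbours. Removing the neighbours one at a time is too costly for a multifractal measure, so we remove them in pairs.

For $y,y'\in R^2$ with $|y|\le|y'|\le1$, put
$$\pi(\{y\})=|y|,\qquad \pi(\{y,y'\})=|y|\,\{|\sin\angle(y,y')|+|y'|^\alpha\}.$$
Both functions are Lipschitz. Let $\Phi(y_1,\ldots,y_N)$ be the minimum of $\prod_I\pi(I)^{-1}$ over all partitions of the points into sets $I$ of size one or two. Put $\Phi=1$ when $N=0$. Write $\Phi_x$ for $\Phi$ evaluated at the points $(y_j-x)/h(x)$.

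**Lemma 5.** *For fixed $1<p<D$ and $N\ge0$, uniformly in small $u$ and $z\in Z$,*
$$\int_{B(z,h(z)/4)}\int_{B(x,h(x))^N}\Phi_x(y_1,\ldots,y_N)^p\,\mu^N(dy)\,\mu(dx)\le Cu^{N+1}.$$

**Proof.** The case $N=0$ is immediate. Let $N\ge1$, and choose $\kappa$ with $p-1<\kappa<D-1$. Note that $\kappa<1$.

Fix $x$, move it to the origin, rescale by $h=h(x)$, and take $E^u(x)$ as the first axis. The unstable leaves meeting the unit ball are graphs $y=(w,\varphi(w))$, $|w|\le1$. By Lemma 2, $|\varphi'(w)|\le Ch^\alpha|y|^\alpha$. Give each leaf the height $v=|\varphi(0)|\le2$.

By (F1), $\mu$ on these leaves is comparable to $\nu_x(d\varphi)\,dw$ for a measure $\nu_x$ on the set of leaves. It satisfies
$$\nu_x(v\le t)\le Ct^{-1}\mu\{B(x,3th)\}.$$
By the second part of (A.2), this is at most $Cut^{(D-1)/2}$. By the first part, its integral over $x\in B(z,h(z)/4)$ is at most $Cu^2t^{D-1}$. Therefore
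$$\int v^{-\kappa/2}d\nu_x\le Cu,\qquad \int_{B(z,h(z)/4)}\int v^{-\kappa}d\nu_x\,\mu(dx)\le Cu^2. \tag{A.6}$$

We next integrate along leaves. On a single leaf, $\int|y|^{-p}dw\le Cv^{1-p}\le Cv^{-\kappa}$. For two leaves of heights $v$ and $v'$, we claim that
$$\iint\pi(\{y,y'\})^{-p}\,dw\,dw'\le C\min(v,v')^{-\kappa}. \tag{A.7}$$

By symmetry, consider $|y|\le|y'|$. Split the domain into dyadic regions on which $|y|\asymp r$, $|y'|\asymp R$ and $|\sin\angle(y,y')|+|y'|^\alpha\asymp\omega$. Here $r\le R\le1$ and $\omega\ge cR^\alpha\ge cR$. A region is empty unless $v\le Cr$.

Fix $y'$. We show that the admissible values of $w$ have measure at most
$$Cr\min(1,r\omega/v)\le Cr(r\omega/v)^\kappa. \tag{A.8}$$
If $v<r^{1+\alpha}$, this is trivial because $r\omega/v\ge c$. Otherwise, for $|w|\le Cr$,
$$|\varphi(w)-w\varphi'(w)-\varphi(0)|\le Ch^\alpha r^{1+\alpha}\le v/2 .$$
The polar angle of $y$ has derivative $\{w\varphi'(w)-\varphi(w)\}/|y|^2$. It is therefore monotone on this interval, with speed at least $cv/r^2$ and total variation at most $2\pi$. This proves (A.8).

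The admissible values of $w'$ have measure at most $CR$. The region thus contributes at most
$$C(r\omega)^{-p}\,R\,r(r\omega/v)^\kappa=Cv^{-\kappa}r^{1+\kappa-p}R\,\omega^{\kappa-p}.$$
Summing over $\omega\ge cR$ gives $Cv^{-\kappa}(rR)^{1+\kappa-p}$. This is summable over dyadic $r$ and $R$, which proves (A.7).

Given $N$ leaves, order them so that $v_1\le\cdots\le v_N$. Pair the first with the second, the third with the fourth, and so on. The integral of $\Phi^p$ along the leaves is then at most
$$C\prod_jv_{2j-1}^{-\kappa}\le Cv_1^{-\kappa}\prod_{j\ge2}v_j^{-\kappa/2}.$$
Sum over the orderings and apply (A.6). ∎

Let $G$ now be a periodic Gaussian field whose Fourier coefficients are independent, with standard deviations proportional to $(1+|k|)^{-(\beta+1+\eta)}$ for some $\eta>0$. In the planar case, choose a period square with $\bar U$ in its interior. The paths of $G$ belong to $C^\beta$, and $\|\cdot\|_*$ is equivalent to the $L^2$ Sobolev norm of order $\beta+1+\eta$. This Sobolev space is an algebra. Shrinking a compactly supported function by a factor $h\le1$ multiplies its norm by at most $Ch^{-\beta-\eta}$.

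**Lemma 6.** *For each $\xi>0$ there is $\eta>0$, depending only on $\xi$ and $\beta$, such that for every fixed $m$ satisfying* (C1), (C2) *and* (C4),
$$P_{m,0}\{A_{n-1}>n^{2/\gamma(m)+\xi}\}\to0\qquad\text{as }n\to\infty .$$

**Proof.** Let $\lambda\in(0,1)$ be small. Put $u=n^{-1-\lambda}$, $g=\lceil\log^2n\rceil$ and $N_0=\lceil2/\lambda\rceil$.

Consider a fixed number of times $t_1<\cdots<t_N$, with $t_1\ge g$ and gaps at least $2g$. Cover $\Lambda$ by balls of radius $cn^{-10}$ with bounded overlap. Applying Lemma 2 successively gives, for $F\ge0$,
$$EF(X_{t_1},\ldots,X_{t_N})\le C\int F^*d\mu^N, \tag{A.9}$$
where $F^*$ is the supremum of $F$ over displacements of its arguments by at most $n^{-10}$.

*Step 1: there are no quick returns.* Suppose that $|X_{t+l}-X_t|\le h(X_t)$ for some $1\le l\le2g$. By (F3), the orbit stays within $Ch(X_t)$ of that of a point $z=m^lz$ for $l$ steps.

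For a given $\rho$, the points of $W_t$ that stay within $\rho$ of this periodic orbit have total length at most $C\rho/J_l(z)$, as in the proof of Lemma 2. If there are any such points, $W_t$ has length at least $\rho$ inside $B(z,2\rho)$. The probability of staying within $\rho$ is therefore at most
$$C\,P(|X_t-z|\le2\rho)/J_l(z).$$

For $t<g$, take $\rho=Cu^c$, so that the probability in this display is at most $C\rho$. For $t\ge g$, doubling lets us take $\rho=\rho_z$ with $\mu\{B(z,\rho_z)\}\asymp u$, and that probability is at most $Cu$ by Lemma 2. Sum over $z$ using (F2), and then over $t$ and $l$. The probability of any quick return is at most $Cg(gu^c+nu)\to0$.

*Step 2: neighbours are few.* Call $j\ne i$ a neighbour of $i$ if $|X_j-X_i|\le h(X_i)/4$. Since $h$ is 1-Lipschitz, Step 1 shows that an index and its neighbours are mutually more than $2g$ apart in time. With probability tending to one, the following also hold.

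* No index below $g$ has a neighbour or is a neighbour. Conditioning on $\mathcal G_{i+g}$ for $i<g$ and using Lemma 2 bounds the failure probability by $Cgnu$.
* Every index has fewer than $N_0$ neighbours. By (A.9), the failure probability is at most $Cn(nu)^{N_0}$.
* All observations are at least $n^{-3}$ apart. Since $\mu\{B(x,r)\}\le Cr$, the failure probability is at most $C/n$.

Let $\Omega_n$ be the event that these statements hold and there is no quick return.

*Step 3: interpolation.* Fix $i$, move $X_i$ to the origin and rescale by $h(X_i)$. Let $\chi$ be smooth, with $\chi(0)=1$ and support in $\{|x|<1/4\}$. For a single neighbour $y$, use the function
$$\chi(x)(1-\langle x,y\rangle/|y|^2),$$
whose norm is at most $C/|y|$.

For two neighbours with $|y|\le|y'|$ there are two choices. The first is $\chi$ times the affine function that equals one at $0$ and vanishes at $y$ and $y'$. Its norm is at most $C/\{|y|\,|\sin\angle(y,y')|\}$. The second is the product of the two single-neighbour functions if $\beta\ge2$, and
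$$\chi(x/|y'|)(1-\langle x,y\rangle/|y|^2)$$
if $\beta<2$. Its norm is at most $C|y|^{-1}|y'|^{-\alpha-\eta}$. On $\Omega_n$, the better choice has norm at most $Cn^{3\eta}/\pi(\{y,y'\})$.

Multiply these functions over the best partition and undo the scaling. If $i$ has no neighbours, use $\chi$ alone. We obtain $f_i$ with $f_i(X_i)=1$, $f_i(X_j)=0$ for all $j\ne i$, and
$$\|f_i\|_*\le Cn^{3\eta(N_0+1)}h(X_i)^{-\beta}\Phi_i,$$
where $\Phi_i$ is $\Phi_{X_i}$ evaluated at the neighbours of $i$.

*Step 4: summation.* On $\Omega_n$ every factor $\pi$ is at least $n^{-6}$. Displacements of size $n^{-10}$ change it by $O(n^{-8})$, and hence by a bounded factor. Sum over $i\ge g$ and over all possible sets of neighbours. Then (A.9), Lemma 5 and (A.3) give, for $1<p<D$,
$$E\Big[1_{\Omega_n}\sum_{i\ge g}\{h(X_i)^{-\beta}\Phi_i\}^p\Big]\le C\sum_{N<N_0}(nu)^{N+1}\sum_{z\in Z}h(z)^{-\beta p}\le Cu^{-q_\beta}.$$
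By (A.3), the indices $i<g$ add at most $Cgu^{-q_\beta}$. Since $p\le2$, Markov's inequality shows that, with probability tending to one,
$$A_{n-1}^{1/2}\le Cn^{3\eta(N_0+1)}\big(g^2n^{(1+\lambda)q_\beta}\big)^{1/p}.$$
Here $q_\beta/p\le2\beta$. Choose $\lambda$ and then $\eta$ small in terms of $\xi$ and $\beta$. Finally, choose $p$ close to $D$. ∎

**Proof of Theorem 2.** We may take $n=\lfloor\sigma^{-\gamma'}\rfloor$. By (F4) and Lemma 3, we can decrease $\delta$ and choose $\xi>0$ so that every $m\in\mathcal U_\delta(m_0)$ satisfies (C2) and
$$2/\gamma(m)+\xi\le2/\gamma'-\xi .$$
Take $\eta$ from Lemma 6, and scale $G$ so that $P(\|G\|_{C^\beta}>\delta)\le\varepsilon/3$.

Put $A=n^{2/\gamma'-\xi}$, so that $\sigma^2A\to0$. Lemma 6 and dominated convergence give $\limsup Q_0(A_{n-1}>A)\le\varepsilon/3$. By Lemma 1, $\limsup\|Q_\sigma-Q_0\|_{TV}\le\varepsilon/3$.

Let $\Pi$ be the law of $m_0+G$ conditioned on $\|G\|_{C^\beta}\le\delta$. The conditioning changes each mixture by at most $\varepsilon/3$ in total variation. ∎

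**Proof of Theorem 3.** Write $x=\phi(y)=\sin^2(\pi y/2)$. In the coordinate $y$, the map $m_0$ is the tent map $T$. The variable $Y_0=\phi^{-1}(X_0)$ has a bounded density, so in estimating probabilities we may take it to be uniform.

*Upper bound.* We may assume that $n=\lceil\sigma^{-\gamma'}\rceil$ with $1/(2\beta)<\gamma'<1/4$. Put $u=1/(n\log n)$ and $\bar\sigma=\sigma^{9/10}$, so that $n\bar\sigma/u^2\to0$. Condition on a noise sequence with $\sigma|\epsilon_t|\le\bar\sigma$.

The inverse branches of the noisy map are those of $T$, composed with $y\mapsto\phi^{-1}\{\phi(y)-\sigma\epsilon_t\}$. On $[u/2,1-u/2]$, the latter map moves points by $O(\bar\sigma/u)$ and has derivative $1+O(\bar\sigma/u^2)$.

Outside a set of measure $O(nu)$, a tent orbit stays at distance at least $u$ from $\{0,1/2,1\}$ up to time $n$. Pull its endpoint back along the same branches of the noisy maps. This produces a noisy orbit within $O(\bar\sigma/u)$ of the tent orbit. The induced map between initial points is injective and has derivative $1+o(1)$. Hence, with probability tending to one, the noisy orbit can be coupled to within $O(\bar\sigma/u)$ of a tent orbit with a uniform starting point.

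Let $k=\lceil\beta\rceil$. Choose weights $c_0,\ldots,c_k$ with $\sum|c_j|=1$ that annihilate the polynomials of degree less than $k$ at the nodes $4^j$. Let $0<a<a'<\operatorname{ess\,sup}|\epsilon_0|$. With probability tending to one, a positive fraction of the times $t$ satisfy
$$\sum_jc_j\epsilon_{t+j}>a',\qquad\max_{j\le k}|\epsilon_{t+j}|\le C.$$

Put $\rho=\sigma^{\gamma''}$ with $1/(2\beta)<\gamma''<\gamma'$. The branches of the tent orbit are independent fair bits, so with probability tending to one it visits $[\rho,2\rho]$ at one of these times. Then $X_t\asymp\rho^2$ and $X_{t+j}=4^jX_t\{1+o(1)\}$ for $j\le k$.

There are therefore weights $c_j'=c_j+o(1)$ annihilating the same polynomials at the points $X_{t+j}$. For every $f\in\mathcal F(\beta,L)$, Taylor's theorem gives
$$\sum_jc_j'(f-m_0)(X_{t+j})=O(\rho^{2\beta})=o(\sigma).$$
If the residuals of $f$ were all below $a\sigma$, this sum would be at least $\{a'-a-o(1)\}\sigma$. Thus $P(\hat\sigma\ge a\sigma)\to1$.

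*Lower bound.* Use the Gaussian field of period two with Sobolev order $\beta+1/2+\eta$, conditioned on
$$G(0)=G(1/2)=G(1)=G'(1/2)=0.$$
Its reproducing kernel space is the subspace defined by these constraints. For small $\|G\|_{C^\beta}$, the map $m=m_0+G$ satisfies
$$m=x(1-x)a_0,\qquad 1-m=(x-\tfrac12)^2a_1,\qquad m'=(\tfrac12-x)a_2$$
on $[0,1]$. Since $\beta>2$, the functions $a_0,a_1,a_2$ are Hölder and uniformly close to $4,4,8$.

The map $\phi^{-1}\circ m\circ\phi$ thus has two full branches, with Hölder absolute slope $a_2/(a_0a_1)^{1/2}$ close to two. Bounded distortion gives (A.9) for $Y_t=\phi^{-1}(X_t)$, with Lebesgue measure in place of $\mu$. Considering each branch of the $l$th iterate gives $P(|Y_{t+l}-Y_t|\le\rho)\le C\rho$ for all $l\ge1$.

Take $u$, $g$ and $N_0$ as in Lemma 6, and call $j$ a neighbour of $i$ if $|Y_j-Y_i|\le u$. With probability tending to one:

* no $Y_i$ is within $10u$ of $\{0,1/2,1\}$;
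* no return to within $2u$ occurs in at most $2g$ steps;
* the three statements of Step 2 hold for the $Y_i$.

Put $d_i=\min(Y_i,1-Y_i)$. On $[Y_i-u,Y_i+u]$ we have $\phi'\asymp d_i$. A product of single-neighbour functions at scale $cud_i$ satisfies the constraints on $G$, and gives an interpolant with
$$\|f_i\|_*\le C(ud_i)^{-\beta-\eta}\prod_j\frac{u}{|Y_j-Y_i|},$$
the product being over the neighbours of $i$.

Let $1/\beta<p<1$. The $p$th power of each factor in the product integrates to $O(u)$. By (A.9), the expectation of $\sum_i\|f_i\|_*^p$ on the above event is at most
$$Cn\int_u^1(uy)^{-(\beta+\eta)p}dy+Cgu^{-2(\beta+\eta)p}\le Cgu^{-2(\beta+\eta)p}.$$
Hence, for any $\xi>0$ and small enough $\lambda$ and $\eta$, we have $A_{n-1}\le n^{4\beta+\xi}$ with probability tending to one. This is the conclusion of Lemma 6 with $\gamma=1/(2\beta)$, and the proof of Theorem 2 now applies. ∎
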